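\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\mathbb B}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{On the density of strong subregularity around the reference point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong metric subregularity around a point survives small Lipschitz perturbations. We ask whether such perturbations can also create it. For Lipschitz mappings from $\R^n$ to $\R^m$, the answer is positive if and only if $n=1$ and $m\ge3$. In that case every mapping is even a limit of bi-Lipschitz embeddings in the Lipschitz norm, with constants depending only on the size of the perturbation. In every other case, however large $m$ is, a typical $1$-Lipschitz mapping remains strongly subregular around no point after any perturbation with Lipschitz constant less than $1$. Thus the bi-Lipschitz analogue of Whitney's general position theorem holds for curves and fails for surfaces in every codimension.
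\end{abstract}

\section{Introduction}

A regularity assumption is most useful when it is both stable and typical: small errors in the data should not destroy it, and a small change of the data should be enough to obtain it. Strong metric subregularity around the reference point was introduced by H.~Gfrerer and J.~V.~Outrata \cite{GO2022} in connection with the semismooth$^*$ Newton method \cite{GO2021}. T.~Roubal \cite{R2025}, building on \cite{CDK2018}, proved that it is stable under Lipschitz perturbations and studied its uniformity over compact sets. Hence the mappings with this property form an open set in the Lipschitz norm. We ask whether this set is dense.

There are reasons to expect so. Unlike metric regularity, the property tolerates folds: $x^2+\varepsilon|x|$ has it around the origin for each $\varepsilon>0$. Moreover, smooth mappings of a compact $n$-manifold into $\R^m$ can be approximated by embeddings once $m\ge2n+1$, by Whitney's theorem \cite{W1936}. E.~Le Donne \cite{LD2013} obtained a counterpart in the Lipschitz norm, in which the approximating mappings are injective but no Lipschitz bound on their inverses is asserted. Quantitative approximation of curves by bi-Lipschitz arcs is known in the Hausdorff distance \cite{HVZ2024}, which gives no control of the Lipschitz constant of the perturbation. For other effects of perturbations small in the Lipschitz norm, see \cite{BL2026,BT2023}.

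We show that the threshold $m\ge2n+1$ is correct for $n=1$, and that no threshold exists for $n\ge2$. Every Lipschitz curve in a Banach space of dimension at least three becomes bi-Lipschitz after an arbitrarily small Lipschitz perturbation (Theorem~\ref{thmCurves}). If $n\ge2$ or $m\le2$, then a typical $1$-Lipschitz mapping cannot be made strongly subregular around any point by any perturbation with Lipschitz constant less than $1$ (Theorem~\ref{thmTypical}). For $m>2n$ the obstruction is not topological, since injectivity is easy to achieve. It is also invisible to the derivative at almost every point, which is an isometry for a typical mapping whenever $m\ge n$, by a theorem of D.~Bate and J.~Tak\'a\v{c} \cite{BT2023}. To our knowledge, both the positive result and the negative result for $n\ge2$ are new.

After fixing notation, we treat curves in Section~3. In Section~4 we construct the obstruction and combine the two results in Theorem~\ref{thmDichotomy}.

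\section{Preliminaries}

All Banach spaces are real, and $\R^n$ carries the Euclidean norm. We write $\ball[x,r]$ for the closed ball with centre $x$ and radius $r$, and $\Lip g$ for the least Lipschitz constant of $g$. The space $\Lip(X,Y)$ of Lipschitz mappings between Banach spaces has the norm $\|f(0)\|+\Lip f$. By $\Lip_1(\R^n,\R^m)$ we denote the set of $1$-Lipschitz mappings with the topology of uniform convergence on compact sets. It is completely metrizable, and a property of its elements is \emph{typical} if it holds on a residual set.

We need the definition from \cite{GO2022,R2025} only for continuous single-valued mappings, where it takes the following form.

\begin{definition}
Let $O\subset X$ be open, let $h:O\to Y$ be continuous, and let $\bar x\in O$. We say that $h$ is:
\begin{enumerate}[(i)]
\item \emph{strongly subregular at} $\bar x$ with the constant $\kappa$ if there is a neighbourhood $U$ of $\bar x$ such that
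\[
\|u-\bar x\|\le\kappa\|h(u)-h(\bar x)\|\quad\text{for each}\quad u\in U;
\]
\item \emph{strongly subregular around} $\bar x$ with the constant $\kappa$ if (i) holds, with this $\kappa$, at each point of a neighbourhood of $\bar x$.
\end{enumerate}
\end{definition}

The set $U$ in (ii) may depend on the point, so $h$ need not be locally injective. The stability theorem of \cite{CDK2018,R2025} says here that if $h$ satisfies (ii) and $\Lip g\le\mu<1/\kappa$, then $h+g$ satisfies (ii) with the constant $\kappa/(1-\kappa\mu)$.

For $\delta>0$, we call $h$ \emph{$\delta$-expanding} on a set $A$ if
\[
\|h(x)-h(u)\|\ge\delta\|x-u\|\quad\text{for each}\quad x,u\in A.
\]
A Lipschitz mapping which is $\delta$-expanding on $X$ for some $\delta>0$ is a \emph{bi-Lipschitz embedding}. It is strongly subregular around every point with the constant $1/\delta$ and with $U=X$. A standard category argument gives a partial converse.

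\begin{proposition}\label{propBaire}
Let $O\subset\R^n$ be open and let $h:O\to\R^m$ be continuous. Assume that there is no $\delta>0$ and no ball in $O$ on which $h$ is $\delta$-expanding. Then the points at which $h$ is strongly subregular form a meagre set. In particular, $h$ is strongly subregular around no point.
\end{proposition}

\begin{proof}
The set in question is the union over $k\in\mathbb N$ of the sets
\[
A_k:=\{x\in O:\ \|u-x\|\le k\|h(u)-h(x)\|\text{ for each }u\in O\text{ with }\|u-x\|<1/k\}.
\]
Each $A_k$ is closed in $O$. If it contained a ball, then $h$ would be $(1/k)$-expanding on each sub-ball of diameter less than $1/k$. So $A_k$ is nowhere dense.
\end{proof}

We also use Kirszbraun's theorem \cite[2.10.43]{F1969}: a $1$-Lipschitz mapping from a subset of $\R^n$ to $\R^m$ has a $1$-Lipschitz extension to $\R^n$.

\section{Density of strong subregularity}

For a curve $h$ and an interval $I=[s,t]$ with $s<t$, we call
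\[
h[I]:=\frac{h(t)-h(s)}{t-s}
\]
the \emph{slope} of $h$ on $I$. We write $|E|$ for the Lebesgue measure of $E$, and $cI$ for the interval concentric with $I$ of length $c|I|$. A \emph{dyadic interval} is a closed dyadic subinterval of $[0,1]$.

Our task is to move all slopes away from zero. We must work at infinitely many scales, while the Lipschitz constant of the total perturbation stays small. The first step treats dyadic slopes only. It uses increments orthogonal to the current value, whose cost is quadratic; this device goes back to Nash and to Uchiyama \cite{U1982}. Here the cost is paid for by the linear growth of the norm near the origin.

\begin{proposition}\label{propDyadic}
Let $\varepsilon\in(0,1/8]$ and $\gamma:=\varepsilon^2/7$. For each $1$-Lipschitz $f:[0,1]\to\R^3$ there is $g:[0,1]\to\R^3$ with $\Lip g\le4\varepsilon$ such that $h:=f+g$ has the following property:
\begin{equation}\label{eqHalf}
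\text{each dyadic interval has a half }J\text{ with }\|h[J]\|\ge\gamma.
\end{equation}
\end{proposition}

\begin{proof}
We construct the slopes $b_Q$ of $g$ on the dyadic intervals $Q$ by induction, starting with $b_{[0,1]}:=0$ and maintaining
\begin{equation}\label{eqInvariant}
\|b_Q\|\le\varepsilon\big(2+\|f[Q]+b_Q\|\big).
\end{equation}
Since $\|f[Q]\|\le1$, this implies $\|b_Q\|\le3\varepsilon/(1-\varepsilon)\le4\varepsilon\le1/2$.

Suppose that $b:=b_Q$ is defined, and put $a:=f[Q]$ and $z:=a+b$. The slopes of $f$ on the halves $Q_\pm$ of $Q$ are $a\pm d$, where $\|d\|\le1$. We choose a vector $w$ and set
\[
b_{Q_\pm}:=b\pm w,\qquad z_\pm:=f[Q_\pm]+b_{Q_\pm}=z\pm(d+w).
\]

Assume first that $\|z\|\ge\gamma$ or $\|d\|\ge2\gamma$. Take a unit vector $e$ with $\langle e,z\rangle=\|z\|$ and put
\[
\tau:=\frac{\langle e,d\rangle}{2+\langle e,a\rangle},\qquad w:=\tau b.
\]
Then $|\tau|\le\|d\|\le1$, and
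\[
2+\|z_\pm\|\ge2+\langle e,a\pm d\rangle+(1\pm\tau)\langle e,b\rangle=(1\pm\tau)(2+\|z\|).
\]
As $\|b\pm w\|=(1\pm\tau)\|b\|$, both halves satisfy \eqref{eqInvariant}. Moreover, $\|d+w\|\ge\|d\|/2$, so
\[
\max\{\|z_+\|,\|z_-\|\}\ge\max\{\|z\|,\|d+w\|\}\ge\gamma.
\]

Assume now that $\|z\|<\gamma$ and $\|d\|<2\gamma$. Take $w$ orthogonal to $b$ with $\|w\|=5\gamma$. Then $\|z_\pm\|\ge2\gamma\ge\|z\|+\gamma$. Since $25\gamma^2\le4\varepsilon^2\gamma$, we get
\[
\|b\pm w\|^2\le\varepsilon^2(2+\|z\|)^2+25\gamma^2\le\varepsilon^2(2+\|z\|+\gamma)^2\le\varepsilon^2(2+\|z_\pm\|)^2.
\]
So \eqref{eqInvariant} holds again.

Each $b_Q$ is the mean of $b_{Q_+}$ and $b_{Q_-}$. Hence the conditions $g(0)=0$ and $g[Q]=b_Q$ define a $4\varepsilon$-Lipschitz mapping on the dyadic rationals in $[0,1]$. Its continuous extension has the required property.
\end{proof}

For a dyadic interval $Q$, let $\mathcal I(Q)$ be the family of compact intervals $I$ with
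\[
Q\subset I\subset[0,1]\quad\text{and}\quad|I|\le4|Q|.
\]
Each member of $\mathcal I(Q)$ lies in $7Q$, and each nondegenerate compact subinterval of $[0,1]$ belongs to some $\mathcal I(Q)$. Given $h$ satisfying \eqref{eqHalf}, we call $Q$ \emph{bad} if $\|h[I]\|<\gamma/2$ for some $I\in\mathcal I(Q)$.

Near a bad interval $h$ is far from affine, so such intervals are rare. The next estimate is of the type due to Dorronsoro \cite{D1985} and Jones \cite{J1988}. We include a direct proof.

\begin{proposition}\label{propPacking}
Let $\gamma\in(0,1)$ and let $h:[0,1]\to\R^3$ be a $2$-Lipschitz curve satisfying \eqref{eqHalf}. Then for each compact interval $R$ we have
\[
\sum_{Q\subset R,\ Q\text{ bad}}|Q|\le C|R|,\qquad\text{where}\quad C:=2^{16}\gamma^{-2}.
\]
\end{proposition}

\begin{proof}
For a bad $Q$, choose its half $J$ as in \eqref{eqHalf} and $I\in\mathcal I(Q)$ with $\|h[I]\|<\gamma/2$. Put
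\[
\psi_Q:=\mathbf 1_J/|J|-\mathbf 1_I/|I|.
\]
This function is supported in $7Q\cap[0,1]$, has integral zero, and satisfies $\|\psi_Q\|_1\le2$ and $\|\psi_Q\|_\infty\le2/|Q|$. Since $\int h'\psi_Q=h[J]-h[I]$, there is a unit vector $e_Q$ with $\int\langle h',e_Q\rangle\psi_Q\ge\gamma/2$.

Fix a finite family of bad intervals in $R$, and let $\Sigma$ be the sum of their lengths. Let $\Phi:=\sum_Q|Q|\psi_Qe_Q$, the sum being over this family.

The integral $\int\psi_P\psi_Q$ vanishes unless $7P$ contains one of the at most four jump points of $\psi_Q$. For a given $Q$, this leaves at most $32$ intervals $P$ of each length. For each of them, $|P||Q|\,|\int\psi_P\psi_Q|\le4|P|$. Counting the pairs with $|P|\le|Q|$ twice, we obtain
\[
\|\Phi\|_2^2\le2\sum_Q\sum_{j\ge0}32\cdot4\cdot2^{-j}|Q|=512\,\Sigma.
\]
As $\Phi$ is supported in $7R$, the Cauchy--Schwarz inequality gives
\[
\frac\gamma2\,\Sigma\le\int\langle h',\Phi\rangle\le2\sqrt{7|R|}\sqrt{512\,\Sigma}.
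\]
Hence $\Sigma\le C|R|$.
\end{proof}

We now repair the bad intervals by general position. They are split into boundedly many classes, which are treated with rapidly decreasing amplitudes, as in Donaldson's quantitative transversality scheme \cite{D1996}.

\begin{proposition}\label{propPosition}
For each $\gamma\in(0,1)$ there is $\delta>0$ with the following property. For each $2$-Lipschitz $h:[0,1]\to\R^3$ satisfying \eqref{eqHalf}, there is $g:[0,1]\to\R^3$ with $\Lip g\le\gamma/4$ such that $h+g$ is $\delta$-expanding on $[0,1]$.
\end{proposition}

\begin{proof}
Let $L:=\lceil126C\rceil$ and $a_1:=\gamma/8$. For $i=1,\dots,L$, let $k_i$ be the least integer greater than $8000/a_i^3$, and put $a_{i+1}:=1/(16k_i)$. Note that $a_{i+1}\le a_i/2$. Set $\delta:=2a_{L+1}$.

Fix $\nu\in\mathbb N$. List the bad intervals of $h$ of length at least $2^{-\nu}$ in order of nondecreasing length.

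\emph{Step 1: colouring.} We give each listed interval one of the colours $1,\dots,L$, in the order of the list. If $P$ precedes $Q$ and $7P$ meets $Q$, then $P\subset9Q$. By Proposition~\ref{propPacking}, the lengths $|7P|$ of all such intervals add up to at most $63C|Q|$. Hence some colour contributes at most $|Q|/2$ to this sum. Give $Q$ that colour and put
\[
E_Q:=Q\setminus\bigcup\{7P:\ P\text{ precedes }Q\text{ and has the colour of }Q\}.
\]
Then $|E_Q|\ge|Q|/2$. If $P$ precedes $Q$ and has the same colour, then $E_Q$ is disjoint from each member of $\mathcal I(P)$. In particular, the sets $E_Q$ of one colour are pairwise disjoint.

\emph{Step 2: perturbation.} We go through the colours in increasing order, and through the intervals of each colour in the order of the list. When we reach an interval $Q$ of colour $i$, we add to the current curve a mapping
\[
t\longmapsto|E_Q\cap[0,t]|\,c_Q,\qquad\text{where}\quad\|c_Q\|\le a_i.
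\]
By disjointness, the additions of colour $i$ sum to an $a_i$-Lipschitz mapping. So the total perturbation has Lipschitz constant at most $2a_1=\gamma/4$, and all intermediate curves are $3$-Lipschitz.

To choose $c_Q$, let $\tilde h$ be the current curve and put
\[
D:=\{\tilde h(t)-\tilde h(s):\ [s,t]\in\mathcal I(Q)\}.
\]
Each of $s$ and $t$ ranges within a subinterval of $[0,1]$ of length at most $3|Q|$. Dividing both subintervals into $k_i$ equal parts, we cover $D$ by $k_i^2$ balls of radius $9|Q|/k_i$. Since
\[
k_i^2\,(10|Q|/k_i)^3<(a_i|Q|/2)^3,
\]
the concentric balls of radius $10|Q|/k_i$ have too little volume to cover $\ball[0,a_i|Q|/2]$. So there is $p$ with $\|p\|\le a_i|Q|/2$ and $\dist(p,D)\ge|Q|/k_i$.

Put $c_Q:=-p/|E_Q|$. Every member of $\mathcal I(Q)$ contains $E_Q$, so the addition translates $D$ by $-p$. The new curve therefore has slope of norm at least $1/(4k_i)=4a_{i+1}$ on each member of $\mathcal I(Q)$.

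\emph{Step 3: the lower bound.} Let $g_\nu$ be the total perturbation. Fix a compact interval $I\subset[0,1]$ with $|I|\ge4\cdot2^{-\nu}$, and find $Q$ with $I\in\mathcal I(Q)$. If $Q$ is not bad, then
\[
\|(h+g_\nu)[I]\|\ge\gamma/2-\gamma/4=2a_1\ge\delta.
\]
If $Q$ is bad, then it is in the list, with some colour $i$. Later additions of colour $i$ do not change the slope on $I$, by Step~1. Those of higher colours change it by at most $2a_{i+1}$. Hence
\[
\|(h+g_\nu)[I]\|\ge2a_{i+1}\ge\delta.
\]

Finally, $g_\nu(0)=0$ and $\Lip g_\nu\le\gamma/4$. By the Arzel\`a--Ascoli theorem, a subsequence of $(g_\nu)$ converges uniformly, and its limit is the required $g$.
\end{proof}

Combining these statements, we obtain density with constants that depend neither on the curve nor on the space.

\begin{theorem}\label{thmCurves}
For each $\varepsilon>0$ there is $\delta>0$ with the following property. Let $Y$ be a Banach space with $\dim Y\ge3$ and let $f:\R\to Y$ be $1$-Lipschitz. Then there is $g:\R\to Y$ with $\Lip g\le\varepsilon$ such that
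\[
\|(f+g)(s)-(f+g)(t)\|\ge\delta|s-t|\quad\text{for each}\quad s,t\in\R.
\]
\end{theorem}

\begin{proof}
Let $\varepsilon_0:=\min\{1/8,\varepsilon/20\}$, and take $\delta$ from Proposition~\ref{propPosition} for $\gamma:=\varepsilon_0^2/7$. By Propositions~\ref{propDyadic} and~\ref{propPosition}, each $1$-Lipschitz curve $[0,1]\to\R^3$ becomes $\delta$-expanding after a $5\varepsilon_0$-Lipschitz perturbation. By scaling, the same holds on $[-j,j]$ for each $j\in\mathbb N$. Normalizing the perturbations to vanish at $0$ and applying the Arzel\`a--Ascoli theorem, we get the same statement on $\R$.

Now take an Auerbach basis of a three-dimensional subspace of $Y$, and extend its coordinate functionals by the Hahn--Banach theorem. This gives linear operators $A:\R^3\to Y$ and $B:Y\to\R^3$ of norm at most $2$ such that $BA$ is the identity. Find $g_0:\R\to\R^3$ with $\Lip g_0\le5\varepsilon_0$ such that $\frac12Bf+g_0$ is $\delta$-expanding, and put $g:=2Ag_0$. Then $\Lip g\le\varepsilon$. The curve $B(f+g)=2(\frac12Bf+g_0)$ is $2\delta$-expanding, so $f+g$ is $\delta$-expanding.
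\end{proof}

Theorem~\ref{thmCurves} may be compared with Su\'arez's theorem \cite{S1996} that the pairs of bounded analytic functions on the disc with $\inf(|f_1|+|f_2|)>0$ are norm dense.

\section{Non-density of strong subregularity}

A second variable allows the mapping to search for the perturbation. We build a mapping which is constant on many horizontal segments. The perturbation must be almost affine along a segment where its slope is almost maximal, and also along the segments just above. This principle is familiar from Preiss's work on differentiability \cite{P1990}. We can then move horizontally at almost no cost to a place where the next vertical increment of the mapping cancels the current residual. Repeating this gives a geometrically convergent iteration, as in the Lyusternik--Graves theorem.

Consider a family of nondegenerate compact horizontal segments $S\subset\R^2$, each with a \emph{label} $z_S\in\R^m$. We call it \emph{admissible} if
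\[
\|z_{S_1}-z_{S_2}\|<\dist(S_1,S_2)\quad\text{for all distinct members }S_1,S_2.
\]
The members are then disjoint, and the mapping equal to $z_S$ on each $S$ is $1$-Lipschitz on their union.

Fix $\varepsilon,\delta\in(0,1)$ and put
\[
q:=\frac{1+\varepsilon}2,\qquad\sigma:=\frac{q-\varepsilon}2,\qquad H:=\frac1{1-q}.
\]
Choose $K\ge1$ with $q^K<\delta$. Choose a finite subset $V$ of the open unit ball of $\R^m$ such that each point of $\ball[0,1]$ is within distance $\sigma$ of $V$. Define the heights $y_0:=0$ and $y_{k+1}:=y_k+q^k$, so that $y_k<H$. Define the lengths backwards: $\ell_K:=3H$ and, for $k=K-1,\dots,0$,
\[
w_k:=3\ell_{k+1}\cdot\#V,\qquad N_k:=\Big\lceil\frac{16Hw_k}{(\sigma q^k)^2}\Big\rceil,\qquad\ell_k:=N_kw_k.
\]

The \emph{tower} is the following finite family. Its segments of level $k$ have length $\ell_k$ and lie at height $y_k$. The only segment of level $0$ is the \emph{base} $[0,\ell_0]\times\{0\}$, with label $0$. Let $I\times\{y_k\}$ be a segment of level $k<K$ with label $z$. Divide $I$ into $N_k$ \emph{windows} of length $w_k$. Divide each window into cells of length $3\ell_{k+1}$, indexed by $v\in V$. If $I'$ is the middle third of a cell with index $v$, then $I'\times\{y_{k+1}\}$ is a \emph{child} of $I\times\{y_k\}$, with label $z+q^kv$.

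The tower is admissible. Indeed, if a segment of level $j$ descends from one of level $k$, their labels differ by less than $y_j-y_k$, which is their distance. Any other two segments are horizontally separated by at least $2\ell_K=6H$, while all labels have norm less than $H$. Note also that each segment other than the base lies above $[3H,\ell_0-3H]$. Let $\Omega$ be the union of the segments, and let $\varphi:\Omega\to\R^m$ be given by the labels.

\begin{proposition}\label{propTower}
Let $g:\Omega\to\R^m$ be $\varepsilon$-Lipschitz and let $\lambda\in[0,\varepsilon]$. Assume that $g$ is $\lambda$-Lipschitz on each segment of the tower and that
\[
\|g(\ell_0,0)-g(0,0)\|\ge\lambda\ell_0-1.
\]
Then $h:=\varphi+g$ is not $\delta$-expanding on $\Omega$.
\end{proposition}

\begin{proof}
Put $u_0:=g(\cdot,0)$ and take a unit vector $e$ with $\langle e,u_0(\ell_0)-u_0(0)\rangle\ge\lambda\ell_0-1$. The function $\lambda-\langle e,u_0'\rangle$ is nonnegative almost everywhere, and its integral over $[0,\ell_0]$ is at most $1$.

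Fix a segment $I\times\{y_k\}$ of the tower with $k<K$, and put $u:=g(\cdot,y_k)$ on $I$. Since $\|u-u_0\|\le H$ at both endpoints of $I$, we have
\[
\int_I(\lambda-\langle e,u_0'\rangle)\le1\quad\text{and}\quad\int_I(\lambda-\langle e,u'\rangle)\le1+2H.
\]
Each vector $p$ with $\|p\|\le\lambda$ satisfies $\|p-\lambda e\|^2\le2\lambda(\lambda-\langle e,p\rangle)\le2(\lambda-\langle e,p\rangle)$. Therefore
\[
\int_I\|u'-u_0'\|^2\le2\int_I\|u'-\lambda e\|^2+2\int_I\|u_0'-\lambda e\|^2\le8+8H\le16H.
\]
On one of the $N_k$ windows $W\subset I$, the integral of $\|u'-u_0'\|^2$ is thus at most $16H/N_k$. The residual
\[
r_k(s):=h(s,y_k)-h(s,0)
\]
differs from $u-u_0$ by a constant on $I$. By the Cauchy--Schwarz inequality and the choice of $N_k$,
\begin{equation}\label{eqWindow}
\|r_k(s)-r_k(s')\|\le\sqrt{16Hw_k/N_k}\le\sigma q^k\quad\text{for each}\quad s,s'\in W.
\end{equation}

We now find, for $k=0,\dots,K$, a segment $I_k\times\{y_k\}$ of the tower such that
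\begin{equation}\label{eqResidual}
\|r_k(s)\|\le q^k\quad\text{for each}\quad s\in I_k.
\end{equation}
For $k=0$ take the base, where $r_0=0$. Given $I_k$ with $k<K$, take a window $W\subset I_k$ satisfying \eqref{eqWindow} and fix $s_0\in W$. By \eqref{eqResidual}, there is $v\in V$ with $\|r_k(s_0)+q^kv\|\le\sigma q^k$. Let $I_{k+1}$ be the middle third of the cell of $W$ with index $v$. For each $s\in I_{k+1}$ we have
\[
r_{k+1}(s)=r_k(s)+q^kv+g(s,y_{k+1})-g(s,y_k).
\]
Hence $\|r_{k+1}(s)\|\le(2\sigma+\varepsilon)q^k=q^{k+1}$, which completes the induction.

For $s\in I_K$, the points $(s,y_K)$ and $(s,0)$ are at distance $y_K\ge1$. Their images under $h$ are at distance at most $q^K<\delta$.
\end{proof}

By placing towers on top of towers, we make sure that every perturbation satisfies the assumptions of Proposition~\ref{propTower} somewhere. The remaining cases, with $n=1$, are topological.

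\begin{proposition}\label{propExample}
Assume that $n\ge2$ or $m\le2$, and let $\varepsilon,\delta\in(0,1)$. Then there is a $1$-Lipschitz $f_0:\R^n\to\R^m$ such that, for each $\varepsilon$-Lipschitz $g:\ball[0,1]\to\R^m$, the mapping $f_0+g$ is not $\delta$-expanding on $\ball[0,1]$.
\end{proposition}

\begin{proof}
\emph{The case $n=2$.} Consider a finite admissible family in the open unit disc, a member $S$, and a nondegenerate subsegment $S'\subset S$. Divide $S'$ into $N$ equal parts, and let $\rho\ell_0$ be their length. For each part $[a,a+\rho\ell_0]\times\{b\}$, add to the family the images of all segments of the tower, except the base, under
\begin{equation}\label{eqCopy}
(s,y)\longmapsto(a+\rho s,\ b+\rho y).
\end{equation}
The image of a segment with label $z$ receives the label $z_S+\rho z$. We call this operation \emph{building on} $(S,S')$.

For large $N$, the enlarged family lies in the open unit disc and is admissible. There are three kinds of pairs to check.
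\begin{enumerate}[(a)]
\item Two new segments in the same copy, or a new segment and $S$, satisfy the required inequality because the tower is admissible.
\item New segments in different copies are at distance at least $6\rho H$, and their labels differ by less than $2\rho H$.
\item Each new segment is within $\rho H$ of $S$, and its label is within $\rho H$ of $z_S$. So, for small $\rho$, the finitely many strict inequalities between $S$ and the other old segments pass to the new segments.
\end{enumerate}

Start with the single segment $[0,1/2]\times\{0\}$, labelled $0$. Build successively on all pairs $(S,S')$, where $S$ is a segment already constructed and the endpoints of $S'$ have rational first coordinates. Each operation creates only countably many new pairs. Hence the operations can be arranged in a sequence in which every pair that ever appears is treated. The union $\mathcal A$ of the resulting families is admissible. By Kirszbraun's theorem, there is a $1$-Lipschitz $f_0:\R^2\to\R^m$ equal to $z_S$ on each $S\in\mathcal A$.

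Fix an $\varepsilon$-Lipschitz $g$ and put
\[
\lambda:=\sup_{S\in\mathcal A}\Lip(g|_S)\le\varepsilon.
\]
There is a treated pair $(S,S')$ such that the slope of $g$ on $S'$ has norm greater than $\lambda-1/\ell_0$. This slope is the mean of the slopes on the $N$ parts of $S'$. So the same inequality holds on one part $[a,a+\rho\ell_0]\times\{b\}$. The mapping
\[
\tilde g(s,y):=\rho^{-1}g(a+\rho s,b+\rho y),\qquad(s,y)\in\Omega,
\]
then satisfies the assumptions of Proposition~\ref{propTower}. Since $f_0(a+\rho s,b+\rho y)=z_S+\rho\varphi(s,y)$ on $\Omega$, the mapping $f_0+g$ is not $\delta$-expanding on the image of $\Omega$ under \eqref{eqCopy}.

\emph{The case $n>2$.} Compose the preceding example with the orthogonal projection onto $\R^2$.

\emph{The case $n=m=1$.} Take $f_0(t):=|t|$. The values of $f_0+g$ at $1$ and $-1$ exceed its value at $0$, so it is not injective.

\emph{The case $n=1$, $m=2$.} Identify $\R^2$ with $\mathbb C$ and consider the unit speed curve
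\[
c(t):=\begin{cases}t,&t\le0,\\ (e^{2\pi it}-1)/(2\pi i),&0\le t\le1,\\ t-1,&t\ge1.\end{cases}
\]
Its derivative is $2\pi$-Lipschitz, and $|c(t)-t|\le2$ for each $t$. Choose $T>2$ and $\eta\in(0,1)$ such that
\[
\theta:=\max\{2\pi\eta,\ 4/(T-1)\}<1-\varepsilon.
\]
Let $\Delta$ be the triangle $\{(s,t):-T\le s,\ s+\eta\le t\le T\}$. On its boundary define $\Psi(s,t):=c'(s)$ if $t=s+\eta$, and $\Psi(s,t):=1$ on the other two sides. Then $\Psi$ is a continuous mapping into the unit circle with winding number $\pm1$.

The slope of $c$ on $[s,t]$ is within $\theta$ of $\Psi(s,t)$ for each $(s,t)\in\partial\Delta$. Indeed, on the side $t=s+\eta$ the error is at most $2\pi\eta$. On the other sides, either the slope equals $1$, or $t-s\ge T-1$ and the error is at most $4/(T-1)$.

If $g$ is $\varepsilon$-Lipschitz on $[-T,T]$, the slope of $c+g$ is therefore at distance less than $1$ from $\Psi$ on $\partial\Delta$. It has nonzero winding number there, so it vanishes somewhere in $\Delta$. Thus $c+g$ is not injective on $[-T,T]$, and we take $f_0(t):=c(Tt)/T$.
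\end{proof}

This behaviour is typical and occurs in every ball.

\begin{theorem}\label{thmTypical}
Assume that $n\ge2$ or $m\le2$. Then a typical $f\in\Lip_1(\R^n,\R^m)$ has the following properties for each nonempty open $O\subset\R^n$ and each $g:O\to\R^m$ with $\Lip g<1$:
\begin{enumerate}[\rm(i)]
\item $f+g$ is bi-Lipschitz on no ball in $O$;
\item the points at which $f+g$ is strongly subregular form a meagre set;
\item $f+g$ is strongly subregular around no point of $O$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a ball $B=\ball[\bar x,R]$ and $\varepsilon,\delta\in(0,1)$. Let $\mathcal U(B,\varepsilon,\delta)$ be the set of all $f\in\Lip_1(\R^n,\R^m)$ for which there is no $\varepsilon$-Lipschitz $g:B\to\R^m$ making $f+g$ $\delta$-expanding on $B$.

This set is open. Indeed, let $f_j\to f$, where each $f_j$ admits such a perturbation $g_j$. We may assume that $g_j(\bar x)=0$. A subsequence of $(g_j)$ converges uniformly, and its limit is such a perturbation for $f$.

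To prove density, take $f_0$ from Proposition~\ref{propExample}, normalized by $f_0(0)=0$. For $r\in(0,R)$ define $\Gamma(\bar x):=\bar x$, $\Theta(0):=0$, and otherwise
\[
\Gamma(x):=\bar x+\max\Big\{0,1-\frac{3r}{\|x-\bar x\|}\Big\}(x-\bar x),\qquad
\Theta(x):=\max\big\{0,\min\{\|x\|,2-\|x\|\}\big\}\frac x{\|x\|}.
\]
Both mappings are $1$-Lipschitz. Given any $f\in\Lip_1(\R^n,\R^m)$, put
\[
f_r(x):=f(\Gamma(x))+rf_0\big(\Theta((x-\bar x)/r)\big).
\]
The first summand is constant on $\ball[\bar x,3r]$, and the second vanishes outside $\ball[\bar x,2r]$. Hence $f_r$ is $1$-Lipschitz. Moreover, $\|f_r-f\|\le4r$ everywhere. On $\ball[\bar x,r]$ we have $f_r(x)=f(\bar x)+rf_0((x-\bar x)/r)$, so $f_r\in\mathcal U(B,\varepsilon,\delta)$. Letting $r\to0$ proves density.

Intersect the sets $\mathcal U(B,\varepsilon,\delta)$ over all rational $\varepsilon,\delta\in(0,1)$ and all balls with rational centre and radius. The intersection is residual, and its members satisfy (i). Statements (ii) and (iii) follow from Proposition~\ref{propBaire}.
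\end{proof}

We can now answer the question posed in the introduction.

\begin{theorem}\label{thmDichotomy}
Let $n,m\ge1$ and $\bar x\in\R^n$. The following statements are equivalent:
\begin{enumerate}[\rm(i)]
\item bi-Lipschitz embeddings are dense in $\Lip(\R^n,\R^m)$;
\item mappings which are strongly subregular around $\bar x$ are dense in $\Lip(\R^n,\R^m)$;
\item for each $1$-Lipschitz $f:\R^n\to\R^m$ there is $g$ with $\Lip g<1$ such that $f+g$ is strongly subregular around some point;
\item $n=1$ and $m\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii). By Theorem~\ref{thmTypical}, (iii) implies (iv). Theorem~\ref{thmCurves}, applied to a positive multiple of the given curve, shows that (iv) implies (i).
\end{proof}

\begin{remark}
The constant $1$ in Theorem~\ref{thmTypical} cannot be increased when $m\ge n$. For an injective linear $A$ and $\eta>0$, the perturbation $g:=\eta A-f$ turns $f$ into a bi-Lipschitz embedding, and $\Lip g\le1+\eta\|A\|$.
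\end{remark}

\begin{remark}
Theorem~\ref{thmTypical}(ii) has no counterpart for Lebesgue measure. Let $m\ge n$ and let $f$ be Lipschitz. By the theorems of Rademacher and Fubini, for almost every linear $A$ the derivative of $f+A$ is injective almost everywhere. So $f+A$ is strongly subregular \emph{at} almost every point.
\end{remark}

\begin{remark}
The obstruction is present, in quantitative form, for smooth data. The set $\mathcal U(\ball[0,1],\varepsilon,\delta)$ is open and nonempty, so by mollification it contains a $C^\infty$ mapping. Thus, for $n\ge2$ and $m\ge2n+1$, the embeddings near a smooth $1$-Lipschitz mapping given by Whitney's theorem admit no bound on the Lipschitz constant of the inverse in terms of $n$, $m$, and the $C^1$ size of the perturbation alone. For curves, Theorem~\ref{thmCurves} provides such a bound with Lipschitz perturbations.
\end{remark}

\section{Conclusion}

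We have determined the dimensions in which strong subregularity around the reference point, an open property of Lipschitz mappings from $\R^n$ to $\R^m$, is also dense. For curves with $m\ge3$, it can be obtained with one constant and one neighbourhood for all points. In all other dimensions, a typical $1$-Lipschitz mapping does not acquire it under any perturbation with Lipschitz constant less than $1$.

Two questions remain open here. Our proof of Theorem~\ref{thmCurves} gives a very small $\delta$, and we do not know whether a power of $\varepsilon$ suffices. Also, the tower uses a finite net in the unit ball of the target space, so it does not decide whether bi-Lipschitz embeddings are dense in $\Lip(\R^2,\ell_2)$.

\begin{thebibliography}{99}

\bibitem{BL2026} S.~Barza and M.~Lind, Eliminating positive-measure level sets by small Lipschitz perturbations, arXiv:2607.02348.

\bibitem{BT2023} D.~Bate and J.~Tak\'a\v{c}, Typical Lipschitz images of rectifiable metric spaces, arXiv:2306.07943.

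\bibitem{CDK2018} R.~Cibulka, A.~L.~Dontchev, and A.~Y.~Kruger, Strong metric subregularity of mappings in variational analysis and optimization, \emph{J. Math. Anal. Appl.} 457 (2018), 1247--1282.

\bibitem{D1996} S.~K.~Donaldson, Symplectic submanifolds and almost-complex geometry, \emph{J. Differential Geom.} 44 (1996), 666--705.

\bibitem{D1985} J.~R.~Dorronsoro, A characterization of potential spaces, \emph{Proc. Amer. Math. Soc.} 95 (1985), 21--31.

\bibitem{F1969} H.~Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{GO2021} H.~Gfrerer and J.~V.~Outrata, On a semismooth$^*$ Newton method for solving generalized equations, \emph{SIAM J. Optim.} 31 (2021), 489--517.

\bibitem{GO2022} H.~Gfrerer and J.~V.~Outrata, On (local) analysis of multifunctions via subspaces contained in graphs of generalized derivatives, \emph{J. Math. Anal. Appl.} 508 (2022), 125895.

\bibitem{HVZ2024} J.~Honeycutt, V.~Vellis, and S.~Zimmerman, Bi-Lipschitz arcs in metric spaces with controlled geometry, \emph{Rev. Mat. Iberoam.} (2024); arXiv:2307.06931.

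\bibitem{J1988} P.~W.~Jones, Lipschitz and bi-Lipschitz functions, \emph{Rev. Mat. Iberoam.} 4 (1988), 115--121.

\bibitem{LD2013} E.~Le Donne, Lipschitz and path isometric embeddings of metric spaces, \emph{Geom. Dedicata} 166 (2013), 47--66.

\bibitem{P1990} D.~Preiss, Differentiability of Lipschitz functions on Banach spaces, \emph{J. Funct. Anal.} 91 (1990), 312--345.

\bibitem{R2025} T.~Roubal, A note on the uniformity of strong subregularity around the reference point, arXiv:2505.03605.

\bibitem{S1996} D.~Su\'arez, Trivial Gleason parts and the topological stable rank of $H^\infty$, \emph{Amer. J. Math.} 118 (1996), 879--904.

\bibitem{U1982} A.~Uchiyama, A constructive proof of the Fefferman--Stein decomposition of $\mathrm{BMO}(\R^n)$, \emph{Acta Math.} 148 (1982), 215--241.

\bibitem{W1936} H.~Whitney, Differentiable manifolds, \emph{Ann. of Math.} 37 (1936), 645--680.

\end{thebibliography}

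\end{document}
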